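\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\norm}[1]{\| #1 \|}
\newenvironment{proof}{\par\noindent\textbf{Proof}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{A short proof of finite termination for\\ Hanba's adaptive set-point regulators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given of Hanba's two theorems on adaptive set-point regulation.
They concern a discrete-time $C^1$ system whose unknown parameter lies in a compact set,
and they assume an excitation signal and reachability of the target state for every parameter.
With exact equation solvers, Hanba's controller reaches the target in finite time.
With solvers of adjustable accuracy and known bounds on the length and amplitude of steering inputs,
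it reaches any prescribed neighborhood of the target in finite time.
Both theorems are deduced from one elementary error bound, which is proved by a finite covering.
The limit behavior of the parameter estimates is never analyzed,
and the parameter set need not be convex.
\end{abstract}

\paragraph*{keywords}
adaptive control, discrete-time nonlinear systems, finite termination, error bound

\section{Introduction}
A basic way to control an uncertain system is to fit a model to the past data and act as if that model were correct.
Guarantees for nonlinear systems are known under various hypotheses,
such as linear parametrization \cite{KK2016},
the availability of a robust controller for each model \cite{Ho2021},
or linear growth and invertibility conditions \cite{Li2026}.
Hanba \cite{Hanba2015} showed that, for steering the state to a target,
it essentially suffices that every model in a compact family can be steered there
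and that an initial experiment identifies the parameter locally.
The main theorem of that paper, Theorem~2, allows the equations for the estimate and the input to be solved inexactly;
Theorem~1 is its exact counterpart.

The proof of the main theorem in \cite{Hanba2015}, the only earlier proof known to us, follows the estimates to their limits.
It first establishes a lower Lipschitz bound that is uniform over all nearby pairs of parameters,
using the mean value theorem on a convex set.
It then shows that every accumulation point of the estimates reproduces the observed trajectory,
shows that the estimates approach the set of these points,
and compares each late estimate with the nearest of them.
The exact case has a separate subsequence argument.

The purpose of this paper is to replace all of these steps by one inequality in which the estimates do not appear.
Along a fixed trajectory, the distance from \emph{any} admissible parameter to those that reproduce the whole trajectory
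is at most a constant times its fitting error on a fixed finite window.
Each theorem follows by substituting a single estimate into this inequality.

Inequalities of this kind are called error bounds in optimization \cite{Pang1997}.
Patching local bounds together on a compact set is a standard device;
see \cite{Hanba2009b} for a related use of compactness in observability.
From \cite{Hanba2015} we take the algorithms, the idea of the feasibility argument,
the use of parameters that reproduce the trajectory in place of the true one,
and the first-order estimate at a single point, which is used there for the exact case.
No result of these papers is assumed in the proofs.

\section{Definitions and notations}
The system to be controlled is
\begin{equation}
 x(t+1)=f(x(t),u(t),\theta),
 \label{eq:system}
\end{equation}
where $f:\Rset^n\times\Rset^{n_u}\times\Rset^{n_\theta}\to\Rset^n$ is $C^1$ and the state is measured.
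The true parameter $\theta$ belongs to a known compact set $\Omega$;
other parameter values are written $p,q,z$.
Norms are Euclidean, and $B(x,\rho)$ and $\overline B(x,\rho)$ are the open and closed balls.
We write $u[t_0,t_1]=(u(t_0),\ldots,u(t_1))$, and
$\varphi(t_1,t_0,x;u,p)$ for the state at time $t_1$ of the model with parameter $p$ and input $u$,
started from $x$ at time $t_0$.
The target state is $x_\ast$.

The following assumptions are those of \cite{Hanba2015}.

\begin{asm}\label{asm:reach}
For every $x\in\Rset^n$ and $p\in\Omega$, there are $N\ge1$ and $u[0,N-1]$ such that
\begin{enumerate}
\item $\varphi(N,0,x;u,p)=x_\ast$,
\item the Jacobian of $\varphi(N,0,x;u,p)$ with respect to $u[0,N-1]$ has rank $n$.
\end{enumerate}
\end{asm}

\begin{asm}\label{asm:excite}
There is an input $u[0,N_0-1]$, called the excitation signal, such that for every $x$ the Jacobian of
$p\mapsto(\varphi(t,0,x;u,p))_{1\le t\le N_0}$ has rank $n_\theta$ at every point of $\Omega$.
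\end{asm}

The input is applied in blocks.
Block $k$ starts at time $T_k$ and has length $N_k\ge1$, so that $T_0=0$ and $T_{k+1}=T_k+N_k$.
Block $0$ is the excitation signal.
For $k\ge1$, put
\begin{align*}
 g_k(p)&=(\varphi(t,0,x(0);u,p))_{1\le t\le T_k},\\
 e_k(p)&=\norm{g_k(p)-g_k(\theta)},\\
 h_k(p)&=\varphi(T_k+N_k,T_k,x(T_k);u,p).
\end{align*}
The vector $g_k(\theta)$ lists the measured states, so $e_k(p)$ is the fitting error of the model $p$ at time $T_k$.
Each $e_k$ is continuous, and $e_1\le e_2\le\cdots$ because $g_{k+1}$ extends $g_k$.
The vector $h_k(p)$ is the state that the model $p$ predicts for the end of block $k$.%
\footnote{Two notational slips in \cite{Hanba2015} are corrected here.
There, $h_k$ is introduced with initial time $0$, but the description of the controller and both proofs
use the prediction from $x(T_k)$, as we do.
Also, the stopping test of Algorithm~2 is printed with $\norm{x(T_k)}$,
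whereas the theorem and its proof concern $\norm{x(T_k)-x_\ast}$.}

\section{Main results}
We treat exact solvers first and inexact solvers afterwards.
In both algorithms, the solver may return any solution that meets the stated requirements,
and the theorems hold for every such choice and every $x(0)$.

\begin{alg}[\cite{Hanba2015}]\label{alg:exact}\rm
\ \\
\textbf{(Initialization)} Apply the excitation signal and set $k=1$.\\
\textbf{(Loop)}
\begin{enumerate}
\item Stop if $x(T_k)=x_\ast$.
\item Find $\theta_k\in\Omega$ with $e_k(\theta_k)=0$, and then an input block with $h_k(\theta_k)=x_\ast$.
\item Apply this block to (\ref{eq:system}), increase $k$ by one, and return to Step~1.
\end{enumerate}
\end{alg}

A run that never stops produces an infinite sequence of input blocks.
For any such sequence, let
\[
 Z=\{z\in\Omega: e_k(z)=0\text{ for all }k\ge1\}.
\]
This set contains $\theta$.
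A model $z\in Z$ generates the same trajectory as the true system, and therefore
\begin{equation}
 h_k(z)=x(T_{k+1})\qquad\text{for all }z\in Z,\ k\ge1.
 \label{eq:predict}
\end{equation}
Both theorems rest on the following error bound.

\begin{lemma}\label{lem:bound}
Under Assumption~\ref{asm:excite}, fix $x(0)$ and an infinite sequence of input blocks that begins with the excitation signal.
Then there is an integer $K\ge1$ such that, for every $p\in\Omega$,
\begin{equation}
 \norm{p-z}\le K\,e_K(p)\qquad\text{for some }z\in Z.
 \label{eq:bound}
\end{equation}
\end{lemma}

\begin{proof}
The right-hand side of (\ref{eq:bound}) is nondecreasing in $K$, and $\Omega$ is compact.
Hence it suffices to find, for each $q\in\Omega$, a $K$ that works for all $p$ near $q$,
and to take the largest $K$ in a finite subcover.

If $q\notin Z$, then $Ke_K(q)\to\infty$ as $K\to\infty$, so $\norm{q-\theta}<Ke_K(q)$ for some $K$.
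By continuity, (\ref{eq:bound}) holds near $q$ with $z=\theta$.

If $q\in Z$, let $J$ be the Jacobian of $g_1$ at $q$.
It is injective by Assumption~\ref{asm:excite}, so there is a $K$ with $\norm{Jv}\ge2\norm{v}/K$ for all $v$.
Since $g_1(q)=g_1(\theta)$, for $p$ near $q$ we have
\[
 e_K(p)\ge\norm{g_1(p)-g_1(q)}=\norm{J(p-q)}+o(\norm{p-q})\ge\norm{p-q}/K.
\]
This is (\ref{eq:bound}) with $z=q$.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{Hanba2015}}]\label{thm:exact}
Suppose that condition~1 of Assumption~\ref{asm:reach} and Assumption~\ref{asm:excite} hold,
and that the equations in Step~2 are solved exactly.
Then Algorithm~\ref{alg:exact} stops after finitely many steps, with the state equal to $x_\ast$.
\end{theorem}

\begin{proof}
Step~2 is feasible because $e_k(\theta)=0$ and every model can be steered to $x_\ast$.
Suppose that a run never stops, and apply Lemma~\ref{lem:bound} to it.
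Since $e_K(\theta_K)=0$, (\ref{eq:bound}) gives $\theta_K\in Z$.
By (\ref{eq:predict}), $x(T_{K+1})=h_K(\theta_K)=x_\ast$, so the run stops, a contradiction.
\end{proof}

We turn to solvers that meet any requested positive tolerance but need not be exact.
For this case, \cite{Hanba2015} adds the following assumption.

\begin{asm}\label{asm:bounds}
For every $x$, numbers $N_x$ and $\rho_x$ are known such that each model $p\in\Omega$ can be steered from $x$ to $x_\ast$
by an input of length at most $N_x$ with values in $\overline B(0,\rho_x)$.
\end{asm}

Such numbers always exist under Assumption~\ref{asm:reach}, as noted in \cite{Hanba2015} following \cite{Hanba2009a}.
Indeed, take the input that Assumption~\ref{asm:reach} provides for $x$ and $q\in\Omega$.
By condition~2 and the implicit function theorem, every model $p$ near $q$ is steered from $x$ to $x_\ast$
by an input of the same length within distance $1$ of it.
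Finitely many of these neighborhoods cover $\Omega$.

\begin{alg}[\cite{Hanba2015}]\label{alg:inexact}\rm
\ \\
\textbf{(Initialization)} Choose $\beta\in(0,1)$ and $\mu_0,\kappa_0,\varepsilon>0$.
Apply the excitation signal and set $k=1$.\\
\textbf{(Loop)}
\begin{enumerate}
\item Stop if $\norm{x(T_k)-x_\ast}<\varepsilon$.
Otherwise, set $\mu=\beta\mu_{k-1}$ and $\kappa_k=\kappa_{k-1}/\beta$.
\item Find $\theta_k\in\Omega$ with $e_k(\theta_k)<\mu$.
Then find an input block of length $N_k\le N_{x(T_k)}$, with values in $\overline B(0,\rho_{x(T_k)})$,
such that $\norm{h_k(\theta_k)-x_\ast}<\varepsilon/2$.
\item Test whether
\begin{equation}
 h_k(B(\theta_k,\kappa_k\mu))\subset B(h_k(\theta_k),\varepsilon/2).
 \label{eq:test}
\end{equation}
If not, replace $\mu$ by $\beta\mu$ and return to Step~2.
\item Set $\mu_k=\mu$, apply the block to (\ref{eq:system}), increase $k$ by one, and return to Step~1.
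\end{enumerate}
\end{alg}

\begin{theorem}[{\cite[Theorem 2]{Hanba2015}}]\label{thm:inexact}
Suppose that Assumptions~\ref{asm:reach}, \ref{asm:excite} and \ref{asm:bounds} hold.
Then Algorithm~\ref{alg:inexact} stops after finitely many steps, with the state in $B(x_\ast,\varepsilon)$.
\end{theorem}

\begin{proof}
We first check that each block is found in finitely many steps.
Fix $k$ and write $x=x(T_k)$.
Step~2 is feasible by $e_k(\theta)=0$ and Assumption~\ref{asm:bounds}.
For each of the finitely many $N\le N_x$, the map $(u,p)\mapsto\varphi(N,0,x;u,p)$ is uniformly continuous on the compact set
$\overline B(0,\rho_x)^N\times(\Omega+\overline B(0,1))$.
Hence there is a $\delta\in(0,1]$, independent of the choices in Step~2, such that (\ref{eq:test}) holds whenever $\kappa_k\mu\le\delta$.
Each failure of the test multiplies $\mu$ by $\beta$, so Step~4 is reached.

Now suppose that a run never stops, and apply Lemma~\ref{lem:bound} to it.
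Since $\kappa_k=\kappa_0\beta^{-k}$, there is a $k\ge K$ with $\kappa_k\ge K$.
For the estimate $\theta_k$ accepted in block $k$, (\ref{eq:bound}) gives $z\in Z$ with
\[
 \norm{\theta_k-z}\le Ke_K(\theta_k)\le\kappa_ke_k(\theta_k)<\kappa_k\mu_k.
\]
Thus $z$ lies in the ball that passed the test (\ref{eq:test}).
By (\ref{eq:predict}) and Step~2,
\[
 \norm{x(T_{k+1})-x_\ast}\le\norm{h_k(z)-h_k(\theta_k)}+\norm{h_k(\theta_k)-x_\ast}<\varepsilon,
\]
so the run stops, a contradiction.
\end{proof}

\section{Conclusion}
Both termination theorems of \cite{Hanba2015} have been derived from the error bound (\ref{eq:bound}),
without any hypothesis beyond the original ones.
The proof also shows that several features of the original setting can be relaxed.
Convexity of $\Omega$ has not been assumed.
The rank condition of Assumption~\ref{asm:excite} is used only for the actual initial state,
and only at parameters that fit the excitation data exactly.
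The decrease of $\mu$ from one block to the next, which the original proof uses to identify the accumulation points, plays no role:
Theorem~\ref{thm:inexact} holds with the same proof if Step~1 sets $\mu$ to an arbitrary positive value
and $(\kappa_k)$ is any unbounded sequence of positive numbers.

Like the original argument, this one is qualitative.
The constant $K$ depends on the run that is supposed not to stop, so no explicit bound on the number of blocks is obtained.
Disturbances and measurement noise are not covered.

\end{document}
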